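# Safe learning in uncertain contexts without a norm bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that infers its context from an image needs confidence intervals for the context probabilities. Existing intervals presuppose a norm or Lipschitz bound that data cannot confirm, and assumption-free intervals do not shrink. We show that a model of the sensor noise is enough. We construct intervals that are valid for every distribution of scenes and contexts, and we determine when they become narrow. For Gaussian noise, this happens after about $e^{I}$ images, where $I$ is the mutual information between scene and image. The number of pixels enters only polynomially, and $I$ need not be known. Below this threshold, if the contexts overlap, no valid procedure is narrow throughout even a tiny neighborhood of the true distribution. We further show that unlabeled images certify a kernel whose unit ball approximates every class probability. The entropy of this ball determines how many identification experiments are needed. For independent, identically distributed pixels, certification takes exponentially many images but only polynomially many experiments.

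## I. Introduction

A robot that picks up an unknown weight must find out what it holds before it can choose a safe controller. It can run an identification experiment, which is slow, or it can look at a camera image. Baumann and Schön [1] combine the two. They label images through experiments, train a kernel classifier, and skip the experiment once a frequentist lower bound on the probability of some context is high enough. A safe learner such as SafeOpt [2] then takes over.

Their lower bound requires a known bound $\Gamma$ on the squared norm of the class probabilities in a reproducing kernel Hilbert space (RKHS). They name this as a limitation, and it is a serious one. For the Gaussian kernel on a domain with interior, no such $\Gamma$ exists: class probabilities sum to one, and this RKHS contains no nonzero constant [3, Cor. 4.44]. Nor can the assumption simply be dropped. For continuous measurements, an interval that is valid for all distributions must cover the label itself [4].

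The simulations in [1] contain a resource that the theory leaves unused. The measurement there is a physical quantity plus Gaussian noise of known variance. Such noise can be calibrated on a test bench, with no knowledge of the contexts, and we make it our only modeling assumption. The role of the norm is then taken by the information that the sensor transmits. Data bound an RKHS norm only from below, but they can bound this information from above.

**Contributions.** We

- construct, for a general known sensor, a classifier that certifies its own accuracy (Theorem 1);
- prove a converse for every distribution of scenes and contexts (Theorem 2);
- show that, for Gaussian noise, the two bounds meet at the mutual information (Theorem 3);
- learn a kernel with norm bound one from unlabeled images, and determine the number of labels then needed (Theorem 4);
- derive upper and lower bounds on how long a safe learner must keep identifying its context (Theorem 5).

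## II. Related work

**Classification bounds.** Murali, Rojas, and Baumann [5] replace the norm bound of [1] with a known Lipschitz constant or margin. RKHS norms can be estimated under further assumptions on the unknown function [6], [7]. We assume nothing about how contexts depend on scenes.

**Distribution-free inference.** Our coverage requirement is that of Barber [4]; see also [8]. For noiseless discrete measurements, Lee and Barber [9] show that shrinking intervals require an effective support size below $n^2$. They attain this rate when good guesses of the support and the regression function are supplied. Our results cover continuous, high-dimensional measurements and need no such guesses.

**Known noise.** The closest positive result is by Ignatiadis and Wager [10], who use a known likelihood to obtain intervals for posterior quantities from scalar observations. Gaussian mixtures with an arbitrary mixing distribution are estimated, without certificates, in [11]. Goldfeld et al. [12] use codebooks to show that entropy estimation under Gaussian noise has exponential worst-case cost. Injected noise yields local guarantees for prediction sets in [13]. To our knowledge, the sample size needed to certify class probabilities has not been determined in this setting.

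**Techniques.** Our upper bound uses soft covering [14], [15] and minimum distance estimation [16]. Pairing a learner with a test is the pattern of testable learning [17]. The converse combines the resampling idea of [4] with random coding and with moment matching [18], [19]. The kernel in Section V-D and its norm bound are known from self-supervised learning [20], [21]. What is new there is its certification from single noisy images. That step uses analytic continuation, as does the theory of population recovery [22].

## III. Problem setting and background

### A. Background

In each round, the robot faces a *scene* $Z$, such as a noise-free image, and a context $C\in\{1,\dots,m\}$, $m\ge2$. Given $(Z,C)$, its measurement $Y$ has density $q_Z$ with respect to a $\sigma$-finite measure. Rounds are independent and identically distributed (i.i.d.), and all spaces are standard Borel.

We call the law $G$ of $(Z,C)$ a *world*. It is arbitrary and unknown. Write
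$$f_G(y)=\mathbb E_G\,q_Z(y),\qquad f_{G,c}(y)=\mathbb E_G[\mathbb 1\{C=c\}q_Z(y)].$$
The class probabilities are $p_{G,c}=f_{G,c}/f_G$, set to $1/m$ where $f_G=0$. Total variation distance is denoted by $\mathrm{TV}$.

**Assumption 1.** The family $(q_z)$ is known. For every $\kappa>0$, there is a finite set $\mathcal Z_\kappa$ of scenes such that each $q_z$ is within total variation $\kappa$ of some $q_{z'}$ with $z'\in\mathcal Z_\kappa$.

Put $D(\kappa)=1+\log(m|\mathcal Z_\kappa|)$. Our main example is the *Gaussian sensor*
$$Y=Z+\sigma W,\qquad Z\in[0,1]^s,\quad W\sim\mathcal N(0,\mathrm{Id}_s).$$
For it, a grid gives $D(\kappa)\le1+\log m+s\log(1+\sqrt s/(\sigma\kappa))$.

Until Section V-E, an identification experiment returns the true context.

### B. Problem setting

A procedure, possibly randomized, receives $n$ pairs $(Y_t,C_t)$ and a new measurement $Y$. It returns closed intervals $J_1,\dots,J_m\subseteq[0,1]$.

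**Definition 1.** A procedure is *$\delta$-valid* if, in every world $G$,
$$\mathbb P_G\big(p_{G,c}(Y)\in J_c\text{ for all }c\big)\ge1-\delta .$$
Its *width* in $G$ is $\mathbb E_G\max_c|J_c|$.

We ask how many measurements, and how many experiments, a valid procedure needs to achieve small width in a given world.

## IV. Preliminaries

### A. Information density

The information density and its tail are
$$i_G=\log\frac{q_Z(Y)}{f_G(Y)},\qquad T_G(\ell)=\mathbb P_G(i_G>\ell).$$
Neither depends on the contexts, and $\mathbb E_Ge^{-i_G}\le1$. The mutual information is $I=\mathbb E_Gi_G$. For $a\in(0,1]$, its Rényi versions are $I_{1\pm a}=\pm a^{-1}\log\mathbb E_Ge^{\pm ai_G}$. Markov's inequality gives
$$T_G(I_{1+a}+x)\le e^{-ax},\qquad \mathbb P_G(i_G\le I_{1-a}-x)\le e^{-ax}.\tag{1}$$
For the Gaussian sensor, $I_{1\pm a}\to I$ as $a\to0$, and
$$I_{1-a}\le I\le I_{1+a}\le I_2\le\log\int\sup_zq_z\le s\log(1+1/\sigma).\tag{2}$$

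For a density $r$ and $L>0$, define the *excess*
$$e_G(r,L)=\mathbb E_G\int(q_Z-Lr)_+ .$$
It is linear in $G$ and at most $\mathbb P_G(q_Z(Y)>Lr(Y))$. For any densities $f$ and $r$, the set $\{f>2r\}$ has $f$-mass at most $2\mathrm{TV}(f,r)$ and $r$-mass at most $\mathrm{TV}(f,r)$. Therefore,
$$e_G(r,2e^\ell)\le T_G(\ell)+2\mathrm{TV}(f_G,r),\tag{3}$$
$$T_{G'}(\ell+1)\le\mathbb P_{G'}(i_G>\ell)+\mathrm{TV}(f_G,f_{G'}).\tag{4}$$

### B. A distance between worlds

Set $f_{G,0}=f_G$ and
$$\rho(G,G')=\int\max_{0\le c\le m}|f_{G,c}-f_{G',c}|.$$
Then $2\mathrm{TV}(f_G,f_{G'})\le\rho(G,G')\le2\mathrm{TV}(G,G')$. Since
$$f_G|p_{G,c}-p_{G',c}|\le|f_{G,c}-f_{G',c}|+|f_G-f_{G'}|,$$
we also have
$$\mathbb E_G\max_c|p_{G,c}(Y)-p_{G',c}(Y)|\le2\rho(G,G')\le4\mathrm{TV}(G,G').\tag{5}$$

Let $c^*(y)$ attain the maximum in the definition of $\rho(G,G')$. The *witness* of the pair $(G,G')$ is
$$g(y,c)=\operatorname{sign}\big(f_{G,c^*(y)}(y)-f_{G',c^*(y)}(y)\big)\,\mathbb 1\{c^*(y)\in\{0,c\}\}.$$
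It satisfies $\mathbb E_Gg-\mathbb E_{G'}g=\rho(G,G')$. Its expectations in any two worlds differ by at most their $\rho$-distance.

## V. Safe learning without a norm bound

We first give the upper bound and its converse for general sensors. We then evaluate both for Gaussian noise, separate images from labels, and return to safe learning.

### A. A classifier that certifies itself

Let $\mathcal G(M,\kappa)$ be the set of empirical distributions of $M$ points of $\mathcal Z_\kappa\times\{1,\dots,m\}$. It has at most $e^{MD(\kappa)}$ elements. Every world with small excess is close to one of them.

**Lemma 1.** For every world $G$, density $r$, and $L>0$,
$$\min_{G'\in\mathcal G(M,\kappa)}\rho(G,G')\le2e_G(r,L)+\sqrt{2L/M}+2\kappa .$$

*Proof.* The vector $(f_{G,c}(y))_{c=0}^m$ is the mean of $q_Z(y)v_C$, where $v_C$ has ones in positions $0$ and $C$ and zeros elsewhere. Replace this mean by an average over $M$ independent draws, and split
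$$q_Z=\min(q_Z,Lr)+(q_Z-Lr)_+ .$$
The second part contributes at most $2e_G(r,L)$ to the expected distance. For the first part, the expected squared Euclidean error at $y$ is at most $2Lr(y)f_G(y)/M$. Its square root integrates to at most $\sqrt{2L/M}$. Rounding the scenes to $\mathcal Z_\kappa$ costs $2\kappa$. ∎

The excess depends on the hidden scenes. However, the worlds with large excess form a convex set, so a single test function can rule them all out.

**Algorithm 1.** The input is $\tau\in(0,1)$ and a stream of pairs $(Y_t,C_t)$. For each integer $\ell\ge1$ and each $\kappa\in\{\tau,\tau/2,\tau/4,\dots\}$, put
$$M=\lceil4e^\ell/\kappa^2\rceil,\qquad n=\lceil8MD(\kappa)/\kappa^2\rceil.$$
As soon as $2n$ pairs are available, perform the following run.

1. *Fit.* Choose $\hat G\in\mathcal G(M,\kappa)$ to minimize $\max_g|\mathbb E_{\hat G}g-\frac1n\sum_{t\le n}g(Y_t,C_t)|$, where $g$ ranges over the witnesses of pairs in $\mathcal G(M,\kappa)$. Set $r=f_{\hat G}$.
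2. *Separate.* Let $\mathcal F=\{f_{G'}:e_{G'}(r,2e^\ell)>25\tau\}$, where $G'$ ranges over all worlds. If some $f\in\mathcal F$ has $\mathrm{TV}(f,r)<12\kappa$, abandon this run. Otherwise, choose $h$ with values in $[0,1]$ such that $\int h(f-r)\ge12\kappa$ for all $f\in\mathcal F$.
3. *Check.* If the average of $h$ over $Y_{n+1},\dots,Y_{2n}$ is at most $\int hr+10\kappa$, stop and return $\hat G$.

The function $h$ exists by the Hahn–Banach theorem in $L^1$. Call a pair $(\ell,\kappa)$ of the algorithm *admissible for $G$* if
$$T_G(\ell)\le\kappa,\qquad\text{and}\qquad T_{G'}(\ell)\le\tau\ \text{ whenever }\ \mathrm{TV}(f_{G'},f_G)\le21\kappa .$$

**Theorem 1.** Under Assumption 1, in every world $G$, the following hold together with probability at least $1-\tau$.

(a) If Algorithm 1 stops, then $\rho(G,\hat G)\le161\tau$.

(b) For every admissible $(\ell,\kappa)$, it stops within $90\,D(\kappa)\,e^\ell/\kappa^4$ samples.

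*Proof.* Fix a run. By Hoeffding's inequality, the averages of all witnesses are within $\kappa$ of their means, except with probability $2e^{2MD(\kappa)-n\kappa^2/2}\le e^{-M}$. The same bound holds for $h$, which is evaluated on fresh data. As $2e^{-M}\le\kappa^2e^{-\ell}/2$, these exceptions have total probability below $\tau$ over all runs. Assume that none occurs.

Let $G^\circ\in\mathcal G(M,\kappa)$ be closest to $G$. The objective in step 1 is at most $\rho(G,G^\circ)+\kappa$ at $G^\circ$, and hence also at $\hat G$. The witness of $(\hat G,G^\circ)$ then gives $\rho(\hat G,G^\circ)\le2\rho(G,G^\circ)+2\kappa$. By Lemma 1, for every density $r'$,
$$\rho(G,\hat G)\le3\rho(G,G^\circ)+2\kappa\le6e_G(r',2e^\ell)+11\kappa.\tag{6}$$

(a) If $f_G\in\mathcal F$, the average of $h$ is at least $\int hr+11\kappa$, and the check fails. Thus, stopping implies $e_G(r,2e^\ell)\le25\tau$. Apply (6) with $r'=r$.

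(b) In an admissible run, (3) and (6) with $r'=f_G$ give $\mathrm{TV}(f_G,r)\le9\kappa$. A world $G'$ with $\mathrm{TV}(f_{G'},r)<12\kappa$ therefore has $T_{G'}(\ell)\le\tau$. By (3), its excess is at most $\tau+24\kappa\le25\tau$. So the run is not abandoned, and the average of $h$ is at most $\int hr+9\kappa+\kappa$. Finally, $2n\le90D(\kappa)e^\ell/\kappa^4$. ∎

**Corollary 1.** Let $\varepsilon,\delta\in(0,1)$ and $\tau=\varepsilon\delta/400$. Report $[0,1]$ until Algorithm 1 stops, and the intervals $p_{\hat G,c}(Y)\pm\varepsilon$, clipped to $[0,1]$, afterward. This procedure is $\delta$-valid at every sample size. From the sample size in Theorem 1(b) on, its width is at most $3\varepsilon$.

*Proof.* By (5) and Markov's inequality, coverage fails with probability at most $\tau+322\tau/\varepsilon\le\delta$. The width is at most $2\varepsilon+\tau$. ∎

### B. No certificate below the threshold

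We next show that the factor $e^\ell$ is unavoidable. Let $\kappa\in(0,1)$, and suppose that
$$e^\ell\ge10^4\,n\,\kappa^{-4}\log^2(14n/\kappa).\tag{7}$$
Within $n$ rounds, worlds close to $G$ then look like worlds in which a measurement with $i_G>\ell$ reveals the context.

**Lemma 2.** Fix a world $G$, and let $B_t=\{q_{Z_t}(Y_t)>e^\ell f_G(Y_t)\}$. Under (7), there are priors $\Pi_0,\Pi_1$ on worlds with the following properties.

(a) $\Pi_0$ is supported on worlds within total variation $\kappa$ of $G$.

(b) The two induced laws of $(Z_t,C_t,Y_t)_{t\le n}$ are within total variation $\kappa$.

(c) If the world $G'$ is drawn from $\Pi_1$, then $\mathbb E[(1-p_{G',C_t}(Y_t))\mathbb 1_{B_t}]\le\kappa$ for all $t\le n$.

If $e^\ell\ge n^2/\kappa^2$ holds in place of (7), the same is true with $\Pi_0$ the point mass at $G$.

The proof is in Appendix A.

**Theorem 2.** Fix any sensor and any world $G$, and assume (7). Every $\delta$-valid procedure with fewer than $n$ training pairs has width at least
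$$\mathbb E_G\big[(1-p_{G,C}(Y))\,\mathbb 1\{i_G>\ell\}\big]-2\delta-7\kappa$$
in some world within total variation $\kappa$ of $G$. If $e^\ell\ge n^2/\kappa^2$, the bound holds in $G$ itself.

*Proof.* Let round $n$ supply the new measurement, and write $J_{C_n}=[u_-,u_+]$. Under $\Pi_1$, validity and Lemma 2(c) give $\mathbb E[(1-u_+)\mathbb 1_{B_n}]\le\delta+\kappa$. By Lemma 2(b), this expectation is at most $\delta+2\kappa$ under $\Pi_0$.

In each world $\tilde G$ within $\kappa$ of $G$, validity and (5) give
$$\mathbb E_{\tilde G}[(1-u_-)\mathbb 1_{B_n}]\ge\mathbb E_{\tilde G}[(1-p_{G,C_n}(Y_n))\mathbb 1_{B_n}]-\delta-4\kappa .$$
Replacing $\tilde G$ by $G$ on the right costs another $\kappa$. Average over $\Pi_0$ and subtract the first bound. ∎

The procedure in Theorem 2 may be tailored to $G$. By (5), the classifier $p_G$ is accurate on the entire neighborhood with no data at all. The theorem thus measures the cost of certification alone.

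It also explains the second condition of admissibility. Suppose that some $G'$ with $\mathrm{TV}(f_{G'},f_G)\le21\kappa$ has a large tail, and give it fair coin flips as contexts. Under (7), the width is then at least $T_{G'}(\ell)/2-2\delta-7\kappa$ in a world whose measurement law is within $22\kappa$ of $f_G$.

**Remark 1.** The factor $D$ in Theorem 1 is also necessary in general. Let a scene be $(l,x)$ with $l\in\{1,\dots,L\}$ and $x\in\{0,1\}^K$, where $K\ge\log L$. The sensor returns $(l,k,x_k)$ for a uniform $k$. Draw $l$ uniformly, and then, with equal probability, a fixed string $x^{(l)}$ with context 1 or its complement with context 2. Here $D=O(K)$, and (4) gives admissibility with $e^\ell=O(L)$ whenever $21\kappa\le\tau$. For random strings, the class probability at an unseen $(l,k)$ is a fair bit. So the width is at least $1-n/(LK)-2\delta$ in one of these worlds.

### C. Gaussian noise and mutual information

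Admissibility involves all worlds that resemble $G$ through the sensor. For Gaussian noise, none of them transmits much more information than $G$ does.

**Lemma 3.** Consider the Gaussian sensor. Let $b=\log(6/\tau)$, let $k\ge b$ be an even integer, let $\ell\ge k$, and put $\zeta=(16s\ell^2)^{-k}$. If $T_G(\ell)\le\zeta$ and $\mathrm{TV}(f_G,f_{G'})\le\zeta$, then
$$T_{G'}(\ell+2b\ell/k+2)\le\tau .$$

The proof, in Appendix B, shows that certain moments of the hidden information density are expectations of bounded functions of $Y$.

**Proposition 1.** Consider the Gaussian sensor, and let $a\in(0,1)$, $S=2s+\log m$, and $b=\log(6/\tau)$. There is $A_0=A_0(a,\sigma)$ such that the following holds for every world $G$. In each world within total variation $(Sb)^{-A_0b}$ of $G$, with probability at least $1-\tau$, Algorithm 1 stops within
$$(Sb)^{A_0b}\exp\big((1+a)I_{1+a}(G)\big)$$
samples.

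*Proof.* Let $k$ be the least even integer with $k\ge2b/a$, and put $\ell=I_{1+a}+A_1b\log(Sb)$ with $A_1\ge3$. By (2),
$$\log(1/\zeta)\le c(a,\sigma)(\log A_1)\,b\log(Sb).$$
For $A_1$ large enough, we therefore have $\ell\ge k$ and, by (1), $T_G(\ell)\le\zeta/200$. Choose $\kappa\in(\zeta/50,\zeta/25]$ on the grid of the algorithm.

Let $\mathrm{TV}(\tilde G,G)\le\zeta/200$. By (4), $T_{\tilde G}(\ell+1)\le3\zeta/200\le\kappa$. Any $f_{G'}$ within $21\kappa$ of $f_{\tilde G}$ is within $\zeta$ of $f_G$. By Lemma 3, the pair $(\lceil(1+a)\ell+2\rceil,\kappa)$ is admissible for $\tilde G$. Now apply Theorem 1(b). ∎

Let $R(G)=\mathbb E_G[1-p_{G,C}(Y)]$ measure the overlap of the contexts. It is at least the Bayes error.

**Theorem 3.** Consider the Gaussian sensor, and fix $\sigma>0$ and $a,\varepsilon,\delta\in(0,1)$. There is a constant $A$ such that the following holds for all $s$, all $m$, and every world $G$. Let $\mathcal U$ be the set of worlds within total variation $S^{-A}$ of $G$.

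(a) If $n\ge S^{A}e^{(1+a)I_{1+a}(G)}$, the $\delta$-valid procedure of Corollary 1 has width at most $3\varepsilon$ throughout $\mathcal U$.

(b) If $1\le n\le S^{-5A}e^{I_{1-a}(G)}$, every $\delta$-valid procedure has width at least $R(G)-2\delta-\varepsilon$ somewhere in $\mathcal U$.

*Proof.* Part (a) follows from Proposition 1, since $b$ is now a constant. For (b), take $\kappa=S^{-A}$ and $\ell=I_{1-a}-a^{-1}\log(2/\varepsilon)$. By (1), $\mathbb P_G(i_G\le\ell)\le\varepsilon/2$. By (2), $\log(14(n+1)/\kappa)=O(s)$, uniformly in $A$. Hence, for large $A$, (7) holds with $n+1$ in place of $n$, and $7\kappa\le\varepsilon/2$. Apply Theorem 2. ∎

The procedure in (a) knows neither $G$ nor $a$. Consider a sequence of overlapping worlds in which $I/\log S\to\infty$ and the ratios $I_{1\pm a}/I$ tend to one uniformly as $a\to0$. For small fixed $\varepsilon$ and $\delta$, the theorem gives the sharp threshold
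$$\log n=(1+o(1))\,I(Z;Y).$$

### D. A kernel with a known norm bound

Theorem 3 counts images. If images can be recorded in advance, far fewer of them need labels. For the Gaussian sensor, consider the kernel
$$k_G(y,y')=\frac{\mathbb E_G[q_Z(y)q_Z(y')]}{f_G(y)f_G(y')}.$$
The unit ball of its RKHS consists of the functions $\mathbb E_G[\eta(Z)\mid Y=y]$ with $\mathbb E_G\eta(Z)^2\le1$. Taking $\eta(z)=\mathbb P_G(C=c\mid Z=z)$ shows that the assumption of [1] holds for $k_G$ with $\Gamma=1$, whatever the contexts are.

The obstacle is that $k_G$ depends on the unknown law of the scenes. To compare different worlds, multiply the unit ball by $f_G$:
$$\mathcal B_G=\{\mathbb E_G[\eta(Z)q_Z]:\mathbb E_G\eta(Z)^2\le1\}\subset L^1 .$$
Let $H_G(\gamma)$ be the logarithm of the largest number of elements of $\mathcal B_G$ with pairwise $L^1$ distances above $\gamma$.

**Lemma 4.** Consider the Gaussian sensor. Let $\gamma\in(0,1)$ and $\kappa_\gamma=(\gamma^2/8)^{24\sqrt s/\gamma^2}$. If $\mathrm{TV}(f_G,f_{G'})\le\kappa_\gamma$, then every element of $\mathcal B_G$ is within $L^1$ distance $\gamma$ of an element of $\mathcal B_{G'}$.

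The proof is in Appendix C.

**Theorem 4.** Consider the Gaussian sensor, and fix $\sigma,a,m,\varepsilon,\delta$.

(a) Let $\gamma=\varepsilon^2\delta/(14m)$. There are a constant $A$ and a $\delta$-valid procedure with the following property. In every world $G$, with probability at least $1-\delta$, it returns intervals of length at most $2\varepsilon$ after at most
$$\exp\big((1+a)I_{1+a}(G)+A\sqrt s\log(2s)\big)\quad\text{unlabeled images and}\quad\Big\lceil\frac{H_G(\gamma)+\log(8m/\delta)}{2\gamma^2}\Big\rceil\quad\text{labeled ones.}$$

(b) Let $\gamma\in(0,1)$ and $w+\delta\le\gamma^2/16$. Suppose that a $\delta$-valid procedure uses at most $n$ labels and has width at most $w$ in all worlds with the scene law of $G$. Then $n\ge H_G(\gamma)/2-1$. This holds even if it knows the scene law and chooses adaptively which images to label.

*Proof.* (a) Run Algorithm 1 with $\tau=\kappa_\gamma/100$ and all labels set to one. Except with probability $\tau\le\delta/4$, it stops within the bound of Proposition 1, where $b=O(\sqrt s)$, and $r=f_{\hat G}$ satisfies $\mathrm{TV}(f_G,r)\le\kappa_\gamma$.

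Choose a maximal set $\mathcal N\subset\mathcal B_{\hat G}$ with pairwise distances above $3\gamma$. We apply Lemma 4 in both directions. First, $\log|\mathcal N|\le H_G(\gamma)$. Second, each $f_{G,c}\in\mathcal B_G$ is within $4\gamma$ of some $\nu\in\mathcal N$. Let $g_\nu$ be $\nu/r$ clipped to $[0,1]$. Then
$$\mathbb E_G(p_{G,c}-g_\nu)^2\le\kappa_\gamma+\int|p_{G,c}\,r-\nu|\le3\kappa_\gamma+4\gamma\le5\gamma .$$

Draw $\lceil\log(8m|\mathcal N|/\delta)/(2\gamma^2)\rceil$ fresh labeled pairs. For each $c$, let $\hat p_c$ be the function $g_\nu$ with the least empirical squared loss for $\mathbb 1\{C=c\}$. Except with probability $\delta/4$, all these losses are within $\gamma$ of their means. In that case, $\mathbb E_G\sum_c(\hat p_c-p_{G,c})^2\le7m\gamma$. By Markov's inequality, the intervals $\hat p_c(Y)\pm\varepsilon$ then fail with probability at most $\delta/2$.

(b) Take $e^{H_G(\gamma)}$ separated elements of $\mathcal B_G$, and truncate their functions $\eta$ at $\pm1/\gamma$. Since $(|\eta|-1/\gamma)_+\le\gamma\eta^2/4$, each element moves by at most $\gamma/4$. For each truncated $\eta$, define a world with two contexts by $\mathbb P(C=1\mid Z)=(1+\gamma\eta(Z))/2$. The resulting class probabilities are more than $\gamma^2/4$ apart in $L^1(f_G)$.

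The lower endpoint of $J_1$, as a function of $y$, has expected $L^1(f_G)$ error at most $w+\delta\le\gamma^2/16$. It thus identifies the world with probability at least $1/2$. The images carry no information about the world, and each label carries at most one bit. Fano's inequality gives $(n+1)\log2\ge H_G(\gamma)/2$. ∎

### E. Safe learning

We now allow the identification experiment to return a wrong context $\hat C$.

**Assumption 2.** The triples $(Z_t,C_t,\hat C_t)$ are i.i.d., $Y_t$ depends on them only through $Z_t$, and $\mathbb P(\hat C\ne C\mid Z)\le\delta_{\rm id}$.

The law of $(Z,\hat C)$ is itself a world, with the same scenes. Its class probabilities differ from the true ones by at most $\delta_{\rm id}$ at every $y$. Identification errors are therefore not amplified.

Consider the following rule. Identify in every round until Algorithm 1, run on $(Y_t,\hat C_t)$ with $\tau=\varepsilon\delta/400$, stops. Afterward, skip the experiment and use context $c$ whenever
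$$p_{\hat G,c}(Y_t)\ge p_{\rm safe}+\varepsilon+\delta_{\rm id}.$$
Call a rule *$\delta$-safe* if, in every world and round, the probability that it skips the experiment and uses a context with $p_{G,c}(Y_t)<p_{\rm safe}$ is at most $\delta$.

**Theorem 5.** (a) Under Assumptions 1 and 2, this rule is $\delta$-safe. In every round, it uses a wrong context with probability at most $\delta+\max(1-p_{\rm safe},\delta_{\rm id})$. After the number of rounds in Theorem 1(b), it identifies with probability at most
$$\delta+\mathbb P_G\big(\max_cp_{G,c}(Y)<p_{\rm safe}+2\varepsilon+2\delta_{\rm id}\big).$$

(b) Let $p_{\rm safe}\ge1/2$, let identification be exact, and suppose that $\max_cp_{G,c}\le1-\alpha$. Under (7), every $\delta$-safe rule performs, in some world within total variation $\kappa$ of $G$, an expected number of at least
$$n\Big(1-\frac{\delta+8\kappa+\mathbb P_G(i_G\le\ell)}{\alpha}\Big)$$
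experiments in the first $n$ rounds.

*Proof.* (a) As in Corollary 1, except with probability $\delta$, the algorithm stops in time and its predictions at $Y_t$ are within $\varepsilon+\delta_{\rm id}$ of the truth. This gives the first and third claims. For the second, condition on $Y_t$ and the past.

(b) Let $E_t$ be the event that the rule skips the experiment and uses a wrong context. If the context used has probability at least $1/2$, then on $E_t$ the true context has probability at most $1/2$. By Lemma 2(c), $E_t\cap B_t$ thus has probability at most $\delta+2\kappa$ under $\Pi_1$. Parts (a) and (b) of the lemma give, under $\Pi_0$,
$$\mathbb P(E_t)\le\delta+4\kappa+\mathbb P_G(i_G\le\ell).$$
On the other hand, (5) gives $\mathbb P(E_t)\ge\alpha\,\mathbb P(\text{skip in round }t)-4\kappa$. Combine these bounds and sum over $t$. ∎

If the policy learner is unsafe for the context it is given with probability at most $\delta_{\rm safe}$, a round is unsafe with probability at most $\delta_{\rm safe}+\delta+\max(1-p_{\rm safe},\delta_{\rm id})$.

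## VI. Examples and limitations

### A. A few weights in front of a camera

Suppose that the scenes of $G$ lie in $K$ cells of diameter $\sigma$. Within a cell, $\int q_z^2/q_{z'}\le e$. Bounding $f_G$ from below by the contribution of the cell of $Z$, and using Jensen's inequality, gives $I_2\le1+\log K$.

By Theorem 3, $K^{1+a}\operatorname{poly}(S)$ images suffice. The procedure is not told that the scenes cluster, and its certificate remains valid if they do not.

### B. Independent pixels

Let the pixels of $Z$ be i.i.d. with a fixed nondegenerate law. Each $I_{1\pm a}$ is then $s$ times its one-pixel value. For overlapping contexts, certification takes $e^{I+o(s)}$ images, with $I$ proportional to $s$.

Let $d$ count the eigenvalues above $\lambda=\gamma^2/16$ of the integral operator of $k_G$ on $L^2(f_G)$. Projection onto their eigenfunctions and a volume bound give $H_G(\gamma)\le d\log(1+4/\gamma)$.

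This operator is a tensor power of the one-pixel operator. The latter has finite trace $t$, top eigenvalue one, and second eigenvalue $\lambda_2<1$, because its kernel is positive. An eigenvalue above $\lambda$ has at most $\log\lambda/\log\lambda_2$ factors different from one. Hence,
$$d\le(1+st/\lambda)^{\log\lambda/\log\lambda_2}.$$
By Theorem 4, $e^{I+o(s)}$ unlabeled images and $\operatorname{poly}(s)$ experiments suffice, however the contexts depend on the scenes.

### C. Limitations

Our coverage holds at the random current measurement, whereas [1] states its bounds for all $y$ at once. Under a noise model alone, coverage at every $y$ is exponentially expensive in every world.

**Proposition 2.** Consider the Gaussian sensor with $\sigma\le1/2$. Suppose that a procedure has coverage $1-\delta$ at each fixed $y$ in every world. Then, in every world, $J_1$ has length at least $1-2e^{-s/200}$ with probability at least $1-2\delta-2ne^{-s/200}-2e^{-s/400}$.

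*Proof.* Let $z^*$ be the projection of $Y$ onto $[0,1]^s$. Every pixel contributes nonnegatively to $\log(q_{z^*}(Y)/q_Z(Y))$. A pixel contributes at least $1/8$ if its noise points toward the center and $|W_j|\in[1/2,1]$, which has probability above $0.14$. By Hoeffding's inequality, the sum is at least $s/80$, except with probability $e^{-s/400}$. With the same exception probability, $i_G\ge-s/400$. Otherwise, $q_{z^*}(Y)\ge e^{s/100}f_G(Y)$.

For such a $y$, mix into $G$ an atom of mass $w=e^{-s/200}$ at $z^*$, with context 1 or with context 2. The probability of context 1 at $y$ becomes at least $1-w$ or at most $w$, respectively. The law of the training data changes by at most $nw$. Apply coverage in both worlds. ∎

Four further limitations remain.

- The results concern sample size. Algorithm 1 is not computationally efficient, and its constants are large.
- Rounds must be i.i.d., and the noise model must be correct. Without such a model, one can add Gaussian noise to any bounded feature vector. The intervals then refer to the noisy features.
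- The sharp converse concerns a small neighborhood of $G$. For $G$ alone, Theorem 2 gives half the exponent, as in the noiseless case [9].
- The image count in Theorem 4 matches the threshold only when $I$ grows faster than $\sqrt s\log s$. Its two label bounds match up to a polynomial change of accuracy.

## VII. Conclusions

A context classifier can be certified with no bound on the complexity of the class probabilities, provided that the sensor is calibrated. For Gaussian noise, the mutual information between scene and image determines the number of images required. The entropy of a kernel ball, learned from unlabeled images, determines the number of experiments. Whether such certificates can be computed efficiently remains open.

## Appendix

### A. Proof of Lemma 2

**Matching moments.** Put $N=14n/\kappa$ and $K=\lceil2\log_2N\rceil+1\le4\log N$. Take the nodes $x_0=\kappa^2/8$ and $x_j=j^2$ for $1\le j\le K$. The Lagrange weights $\lambda_j=\prod_{l\ne j}x_l/(x_l-x_j)$ satisfy $\sum_j\lambda_jP(x_j)=P(0)$ for all polynomials of degree at most $K$. We have $\lambda_0>0$ and, for $j\ge1$,
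$$|\lambda_j|=\frac{x_0}{j^2-x_0}\cdot\frac{2(K!)^2}{(K-j)!\,(K+j)!}\le\frac{2x_0}{j^2-x_0}.$$
Hence, the negative parts sum to $\beta=\sum_j\lambda_j^-\le4x_0=\kappa^2/2$. With $w_j=x_j/(2NK^2)\le1/(2N)$, the probability measures
$$\nu_0=\frac{\delta_0+\sum_j\lambda_j^-\delta_{w_j}}{1+\beta},\qquad\nu_1=\frac{\sum_j\lambda_j^+\delta_{w_j}}{1+\beta}$$
have equal moments up to order $K$.

**The priors.** For $\nu\in\{\nu_0,\nu_1\}$, build a random measure $\xi$ on scenes and contexts. Start from $\nu(\{0\})G$. Independently for each $j$, add a Poisson number of atoms of weight $w_j$, with mean $\nu(\{w_j\})/w_j$, at independent locations drawn from $G$. The total mass $|\xi|$ has mean one and variance at most $1/(2N)$. The random world is $\xi/|\xi|$, or $G$ if $\xi=0$.

Let $\Pi_1$ be its law under $\nu_1$. Under $\nu_0$, its distance from $G$ is at most $1+\beta$ times the added mass, and so has mean at most $\beta$. This distance exceeds $\kappa$ with probability at most $\kappa/2$. Let $\Pi_0$ be the law under $\nu_0$ conditioned on the complementary event. This gives (a).

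**Indistinguishability.** Before this conditioning, draw a Poisson process with intensity $N\xi$. Group its points by the added atom that produced them, with points from $\nu(\{0\})G$ as singletons. The groups have independent locations with law $G$. The numbers of groups of sizes $k=1,2,\dots$ are independent Poisson variables with means
$$\mu_k(\nu)=\frac N{k!}\int e^{-Nw}(Nw)^{k-1}\,\nu(dw).$$
Expand the exponential. Since $Nw\le1/2$ and the first $K$ moments agree,
$$\sum_k|\mu_k(\nu_0)-\mu_k(\nu_1)|\le N\sum_{k-1+l>K}\frac{2^{-(k-1+l)}}{(k-1)!\,l!}=N\sum_{j>K}\frac1{j!}\le\frac1N .$$
This bounds the total variation distance between the two processes.

The number of points has mean $N$ and variance at most $3N/2$. It is therefore below $n\le N/2$ with probability at most $6/N$. Given $\xi$ and this number, the points in random order are i.i.d. from $\xi/|\xi|$. Thus, the two laws of $n$ rounds differ by at most $7/N\le\kappa/2$. The conditioning adds $\kappa/2$, which proves (b).

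**Decoding.** Under $\Pi_1$, condition on the weights, with $\xi\ne0$. Condition also on the atom selected in round $t$, its location, and $Y_t$. The other locations remain independent with law $G$. Their expected contribution to the unnormalized density at $Y_t$ is at most $|\xi|f_G(Y_t)$. On $B_t$, the selected atom contributes more than $w_0e^\ell f_G(Y_t)$. Therefore,
$$\mathbb E[(1-p_{G',C_t}(Y_t))\mathbb 1_{B_t}]\le\frac{e^{-\ell}}{w_0}+\mathbb P(\xi=0)\le\frac{16NK^2}{\kappa^2e^\ell}+\frac6N\le\kappa$$
by (7). This proves (c).

For the last statement, let $\Pi_1$ be the law of the empirical distribution of $M=\lceil n^2/(2\kappa)\rceil\le n^2/\kappa$ draws from $G$. Unless an index is selected twice, which has probability at most $\kappa$, the rounds are i.i.d. from $G$. The decoding bound becomes $Me^{-\ell}\le\kappa$. ∎

### B. Proof of Lemma 3

Rescale so that $\sigma=1$, and let $\varphi$ be the standard Gaussian density. In both worlds, consider $V=\log(q_Z(Y)/f_G(Y))$. Put $g=(2\pi)^{s/2}f_G$, so that $0<g\le1$. For $0\le x\le1/(2s)$,
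$$\mathbb E[e^{-xV}\mid Z=z]=\int\varphi(y-z)^{1-x}f_G(y)^x\,dy=(1-x)^{-s/2}\,\mathbb E\,g(z+W+W')^x,$$
where $W'\sim\mathcal N(0,\frac x{1-x}\mathrm{Id}_s)$ is independent of $W$. Thus, in every world, $\mathbb Ee^{-xV}=\mathbb Eh_x(Y)$ for the same function
$$h_x(y)=(1-x)^{-s/2}\,\mathbb E\,g(y+W')^x\in[0,\sqrt2].$$

Let $\theta=8s\ell^2$ and $X=\theta(1-e^{-V/\theta})$. The binomial expansion of $X^k$ involves only exponents $x\le k/\theta\le1/(2s)$. Hence,
$$|\mathbb E_{G'}X^k-\mathbb E_GX^k|\le\sqrt2\,(2\theta)^k\zeta=\sqrt2 .$$

If $V\ge0$, then $0\le X\le\min(V,\theta)$. If $V<0$, then $X^k\le|V|^ke^{|V|/2}\le k^ke^{-V}$. Since $\mathbb E_Ge^{-V}\le1$,
$$\mathbb E_GX^k\le k^k+\ell^k+\theta^kT_G(\ell)\le2\ell^k+\tfrac14 .$$
It follows that $\mathbb E_{G'}X^k\le3\ell^k$.

Put $u=1+\ell e^{b/k}$. Since $b\le k$, we have $u\le1+\ell+2b\ell/k\le4\ell$. If $V>u$, then $X>u-u^2/(2\theta)\ge\ell e^{b/k}$. As $k$ is even, Markov's inequality gives
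$$\mathbb P_{G'}(V>u)\le3e^{-b}=\tau/2 .$$
The claim follows from (4) and $\zeta\le\tau/2$. ∎

### C. Proof of Lemma 4

Again let $\sigma=1$. For $|h|\le1$, put $\mathcal E_G(h)=\mathbb E_G\big[\mathbb E[h(Y)\mid Z]^2\big]$. By the Cauchy–Schwarz inequality,
$$\sup_{\nu\in\mathcal B_G}\int h\nu=\sqrt{\mathcal E_G(h)} .$$
The set $\mathcal B_{G'}$ is convex. By the Hahn–Banach theorem, it thus suffices to show that $|\mathcal E_G(h)-\mathcal E_{G'}(h)|\le\gamma^2/2$ for all such $h$.

Let $u=\gamma^2/(12\sqrt s)$. For standard Gaussian vectors $W_1,W_2$ with correlation $t$, define
$$F_G(t)=\mathbb E_G\big[h(Z+\sqrt{1+u}\,W_1)\,h(Z+\sqrt{1+u}\,W_2)\big].$$
By the Hermite expansion, $F_G$ is a power series in $t$ with nonnegative coefficients that sum to at most one. So $\Delta=F_G-F_{G'}$ is analytic in the unit disk, continuous on its closure, and bounded by two.

For $t$ between $t_0=(1-u)/(1+u)$ and $1$, the two noise vectors can be written as $W+\sqrt u\,W_1'$ and $W+\sqrt u\,W_2'$. Here $W_1',W_2'$ are standard Gaussian, independent of $W$, and have correlation $((1+u)t-1)/u\in[-1,1]$. For these $t$, $F_G(t)$ is therefore the expectation of a function of $Y=Z+W$ that is bounded by one and does not depend on $G$. Hence, $|\Delta|\le2\kappa_\gamma$ on $[t_0,1]$.

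We use two classical facts [23]. First, in the unit disk slit along $[t_0,1]$, the slit has harmonic measure
$$\omega=\frac2\pi\arcsin\frac{1-t_0}{1+t_0}$$
at the origin. Second, an analytic function bounded by $M_0$ on the slit and by $M_1$ on the disk has modulus at most $M_0^\omega M_1^{1-\omega}$ at the origin. Here $\omega=\frac2\pi\arcsin u\ge u/2$, so
$$|\Delta(0)|\le2\kappa_\gamma^{u/2}=\gamma^2/4 .$$

Finally, $F_G(0)$ is $\mathcal E_G(h)$ computed with noise variance $1+u$. By Pinsker's inequality, the two noise laws are within total variation $u\sqrt{s/8}$. Thus, $|F_G(0)-\mathcal E_G(h)|\le u\sqrt{2s}\le\gamma^2/8$, and likewise for $G'$. The three errors add up to at most $\gamma^2/2$. ∎
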